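\documentclass[prb,aps,12pt,a4paper]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\I}{{\rm i}}
\newcommand{\dd}{{\rm d}}

\begin{document}

\title{Density of states for almost diagonal random matrices:\\
the virial expansion to all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider real symmetric ($\beta=1$) and complex Hermitian ($\beta=2$) matrices with independent centered Gaussian entries. The diagonal variance is $1/\beta$, and the off-diagonal variances $s_{ij}$ add up to at most $\sigma^2$ in each row. Yevtushenko and Kravtsov found the two-level term of the virial expansion of the density of states (DOS). We write every term as a sum over trees. We prove that the expansion converges uniformly in the energy, the matrix size and the variances if and only if $\beta\sigma^2\le g_c\approx0.2945$. For any finite $\sigma$ it converges outside a finite energy window. If moreover all $s_{ij}$ stay below a constant smaller than $1/2$, we obtain the exact prefactor of the Gaussian tail of the DOS. For large critical power-law banded matrices this prefactor is $(\sinh\pi b/\pi b)^\beta$ at every bandwidth $b$. We also find the long time limit of each virial term of that model in infinite volume, in closed form for $\beta=2$, and compare it with the unitary Moshe--Neuberger--Shapiro model.
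\end{abstract}

\maketitle

Random matrices whose entries decay slowly away from the diagonal are standard models of the Anderson transition. The best known example is the ensemble of {\it power-law banded random matrices} (PLBRM) \cite{MF,ME}. On a ring of $N$ sites its off-diagonal variances are
\begin{equation}\label{PL}
 s_{ij}=\frac12\,\frac1{1+(d_{ij}/b)^{2\alpha}}\,,\qquad
 d_{ij}=\frac N\pi\sin\frac{\pi|i-j|}N\,,
\end{equation}
and the critical exponent is $\alpha=1$. The critical ensemble is often compared \cite{KM} with the solvable model of Moshe, Neuberger and Shapiro (MNS) \cite{MNS}. In its unitary version a Hermitian matrix $H$ has the weight
\begin{equation}\label{MNSdef}
 \int\dd U\,\exp\Bigl(-{\rm Tr}\,H^2-\Bigl(\frac N{2\pi b}\Bigr)^2
 {\rm Tr}\,[U,H][U,H]^\dagger\Bigr),
\end{equation}
where $\dd U$ is the Haar measure on $U(N)$. This amounts to Eq.~(\ref{PL}) with $\alpha=1$ and random, mutually repelling positions of the sites.

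To treat small off-diagonal entries, Yevtushenko and Kravtsov introduced a {\it virial expansion}, ordered by the number of interacting levels \cite{YK1}. In Ref.~[\onlinecite{YK2}] they derived its two-level term for the density of states (DOS) and evaluated it for critical PLBRM and for MNS. The remainder was not bounded there. Three-level terms were later computed for two-point functions \cite{KYC,YO}, and Ref.~[\onlinecite{YO}] represents their general term by an integral over supermatrices. These works do not establish convergence.

Convergent strong disorder expansions of the DOS are known for Anderson models with short-range deterministic hopping \cite{CFS,BH,Fresta,Kam}. Smoothness of the DOS has also been proved for band matrices of fixed width \cite{BrH}, and for wide bands with special rapidly decaying profiles \cite{DPS,DLS}. For PLBRM there are recent rigorous results on localization lengths \cite{FYY}. A difficulty of the ensemble (\ref{PL}) is that $\sum_j|H_{ij}|$ diverges with $N$ when $\alpha\le1$. A walk expansion estimated by absolute values then fails, however small $b$ is.

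In the present paper we extend the formula of Ref.~[\onlinecite{YK2}] to any number of levels and arbitrary variances (Theorem \ref{T1}). We find the largest row sum of the variances that guarantees uniform convergence, and we bound the remainder (Theorem \ref{T2}). For any bounded row sum we prove convergence at large energies and, if the variances are bounded by a constant below $1/2$, determine the tail of the DOS (Theorem \ref{T3}). We then turn to critical PLBRM (Theorem \ref{T4}). Our starting point is a known description of the local times of a walk by its last-exit tree \cite{KR,HKST}; see also Refs.~[\onlinecite{Lut,BHK}]. After averaging it gives sums that resemble the branched polymers of Brydges and Imbrie \cite{BI}.

Let $H$ be an $N\times N$ Hermitian matrix with independent Gaussian entries $H_{i\ge j}$ such that
\begin{equation}\label{model}
 \langle H_{ij}\rangle=0,\qquad \langle H_{ii}^2\rangle=\frac1\beta,\qquad
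 \langle|H_{ij}|^2\rangle=s_{ij}\ \ (i\ne j),\qquad
 \max_i\sum_{j\ne i}s_{ij}\le\sigma^2 .
\end{equation}
For $\beta=1$ the entries are real. For $\beta=2$ the off-diagonal entries have independent real and imaginary parts of equal variance. We fix a site $o$ and define the local DOS $\rho$ by
\[
 c(t)=\bigl\langle(e^{\I tH})_{oo}\bigr\rangle=\int\rho(E)\,e^{\I Et}\,\dd E .
\]
Summation over $o$ gives the total DOS and the function $C(t)$ of Ref.~[\onlinecite{YK2}]. All our estimates are uniform in $o$.

Write $H_B$ for the restriction of $H$ to a set of sites $B$. The contribution of exactly $n+1$ levels is
\begin{equation}\label{cn}
 c_n(t)=\sum_{A\ni o,\ |A|=n+1}\ \sum_{o\in B\subset A}(-1)^{|A\setminus B|}
 \bigl\langle(e^{\I tH_B})_{oo}\bigr\rangle,\qquad
 \rho_n(E)=\int e^{-\I Et}c_n(t)\,\frac{\dd t}{2\pi}.
\end{equation}
By inclusion and exclusion $c=\sum_nc_n$. The Poissonian term is $c_0=e^{-t^2/2\beta}$, and $c_1$ is the correction found in Ref.~[\onlinecite{YK2}]. At fixed $N$ the sum is finite, so the question is whether it converges uniformly in $N$.

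{\it The general virial term.} Let $T$ run over the trees on $A=\{0,\dots,n\}$ rooted at $0$, and let $p(j)$ be the parent of $j\ge1$. Let $\Delta$ be the simplex $y_j\ge0$, $\sum_{j=0}^ny_j=1$, with the measure $\dd^ny=\dd y_1\cdots\dd y_n$, and put $|y|^2=\sum_{j=0}^ny_j^2$. We set $\phi_j=\sqrt{y_j}\,e^{\I\theta_j}$ and denote by $\langle\dots\rangle_\theta$ the average over independent uniform phases. For every complex matrix $M$ indexed by $A$,
\begin{equation}\label{walk}
 \sum_{0\in B\subset A}(-1)^{|A\setminus B|}(e^{M_B})_{00}
 =\sum_T\int_\Delta\dd^ny\,\Bigl\langle
 e^{\sum_{i,j}\bar\phi_iM_{ij}\phi_j}
 \prod_{j=1}^nM_{jp(j)}\frac{\phi_{p(j)}}{\phi_j}\Bigr\rangle_\theta .
\end{equation}
This is a version of Theorem 1 of Ref.~[\onlinecite{HKST}]. We recall the argument, since we need complex entries.

The case $n=0$ is trivial. For $n\ge1$, expand the left side in the off-diagonal part of $M$. The alternating sum retains the closed walks from $0$ that visit all of $A$. Suppose that such a walk makes $k_{ij}$ steps from $i$ to $j\ne i$. The array $k$ is balanced: $\sum_jk_{ij}=\sum_jk_{ji}\equiv k_i$. The walk has $k_0+1$ sojourns at $0$ and $k_j$ at $j\ge1$. Integration over their durations, at fixed total times $y_j$, gives
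\[
 e^{\sum_jM_{jj}y_j}\,\frac{y_0^{k_0}}{k_0!}\prod_{j\ge1}\frac{y_j^{k_j-1}}{(k_j-1)!}.
\]
By the BEST theorem on Eulerian circuits \cite{BEST}, the number of walks with a given array is
\[
 \frac{k_0!\prod_{j\ge1}(k_j-1)!}{\prod_{i\ne j}k_{ij}!}\ \sum_T\prod_{j\ge1}k_{jp(j)} .
\]
Hence the left side of Eq.~(\ref{walk}) equals
\[
 \int_\Delta\dd^ny\,e^{\sum_jM_{jj}y_j}\sum_{k\ {\rm balanced}}\ \sum_T\
 \prod_{j\ge1}\frac{k_{jp(j)}}{y_j}\ \prod_{i\ne j}\frac{(M_{ij}y_i)^{k_{ij}}}{k_{ij}!}.
\]
On the right side write $\phi_{p(j)}/\phi_j=\bar\phi_j\phi_{p(j)}/y_j$ and expand the exponential, using $ze^z=\sum_kkz^k/k!$ on the directed tree edges. The phase average selects the balanced arrays and gives the same expression. All sums and integrals converge absolutely, because $\prod_jy_j^{-1/2}$ is integrable. This proves Eq.~(\ref{walk}).

We now put $M=\I tH$, where $t$ may be complex. A tree uses each pair of sites at most once, so the ensemble average factorizes. Define
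\begin{equation}\label{w}
 w_{ij}=\begin{cases}1+e^{2\I(\theta_j-\theta_i)},&\beta=1,\\ 1,&\beta=2,\end{cases}
 \qquad u_{ij}={\rm Re}\,w_{ij}=\frac\beta2|w_{ij}|^2\in\Bigl[0,\frac2\beta\Bigr].
\end{equation}
The jointly Gaussian variables $V=\I tH_{ij}\phi_j/\phi_i$ and $Y=2\I t\,{\rm Re}(\bar\phi_iH_{ij}\phi_j)$ satisfy
\[
 \langle e^Y\rangle=e^{-t^2s_{ij}u_{ij}y_iy_j},\qquad
 \langle Ve^Y\rangle=\langle VY\rangle\langle e^Y\rangle=-t^2s_{ij}w_{ij}y_j\,\langle e^Y\rangle .
\]
The diagonal entries give $e^{-t^2|y|^2/2\beta}$. Since the sites of $A\setminus\{o\}$ in Eq.~(\ref{cn}) can be labelled in $n!$ ways, we arrive at the following result.

\begin{theorem}\label{T1}
For the ensemble (\ref{model}), all $n\ge0$ and all complex $t$,
\begin{align}
 c_n(t)&=\frac{(-t^2)^n}{n!}\sum_T\sum_x\int_\Delta\dd^ny\;e^{-t^2|y|^2/2\beta}\;W_T
 \prod_{j=1}^ns_{x_jx_{p(j)}}\,y_{p(j)},\label{main}\\
 W_T&=\Bigl\langle\,\prod_{j=1}^nw_{jp(j)}\;
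 \exp\Bigl(-t^2\sum_{0\le i<j\le n}s_{x_ix_j}u_{ij}y_iy_j\Bigr)\Bigr\rangle_\theta .\nonumber
\end{align}
Here $x=(x_0,\dots,x_n)$ runs over sequences of distinct sites with $x_0=o$.
\end{theorem}

For $n=1$ put $J=t^2s_{ox_1}y_0y_1$. Then $W_T=e^{-J}[I_0(J)-I_1(J)]$ for $\beta=1$ and $W_T=e^{-J}$ for $\beta=2$. The substitution $y_{0,1}=\frac12\pm Y$ recovers the general formula of Ref.~[\onlinecite{YK2}].

{\it Convergence of the expansion.} The key estimate is $|W_T|\le1$ for real $t$. It is obvious for $\beta=2$. For $\beta=1$ the exponential in $W_T$ is a product of factors $e^{-J}e^{-J\cos2(\theta_i-\theta_j)}$ with $J\ge0$. The sum of the moduli of the Fourier coefficients is a submultiplicative norm, and each factor has norm at most $e^{-J}e^J=1$. The differences $\theta_{p(j)}-\theta_j$ along a tree are linearly independent, so $\prod_jw_{jp(j)}$ is a sum of $2^n$ {\it distinct} Fourier modes. Thus $W_T$ is a sum of distinct Fourier coefficients of a function of norm at most one, and $|W_T|\le1$.

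For a fixed tree, summation over one leaf after another gives $\sum_x\prod_js_{x_jx_{p(j)}}\le\sigma^{2n}$. The sum over trees is given by Cayley's formula
\begin{equation}\label{Cayley}
 \sum_T\prod_{j=1}^nz_{p(j)}=z_0(z_0+\dots+z_n)^{n-1}.
\end{equation}
For $z=y$ it leaves the factor $y_0$, which may be replaced by $1/(n+1)$ by symmetry. As $\Delta$ has volume $1/n!$ and $|y|^2\ge1/(n+1)$, we obtain for real $t$
\begin{equation}\label{maj}
 |c_n(t)|\le{\cal M}_n(t)\equiv\frac{(\sigma t)^{2n}}{(n+1)!}\int_\Delta e^{-t^2|y|^2/2\beta}\,\dd^ny
 \le\frac{(\sigma t)^{2n}}{n!\,(n+1)!}\;e^{-\frac{t^2}{2\beta(n+1)}} .
\end{equation}

The first inequality is optimal. Take the Rosenzweig--Porter ensemble \cite{RP} with $s_{ij}=\sigma^2/(N-1)$, which is the mean field scaling studied by Pastur \cite{Pastur}. As $N\to\infty$ we have $\sum_x\prod_js_{x_jx_{p(j)}}\to\sigma^{2n}$ and $W_T\to\langle\prod_jw_{jp(j)}\rangle_\theta=1$. Therefore $c_n(t)\to(-1)^n{\cal M}_n(t)$.

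To integrate over time we use the $n+1$ variables $ty_j/\sqrt\beta$. With $g=\beta\sigma^2$, and $[v^n]$ denoting a Taylor coefficient, this gives
\begin{equation}\label{int}
 \int_0^\infty{\cal M}_n(t)\,\dd t=\frac{\sqrt\beta\,g^n}{n+1}\,[v^n]\Psi(v)^{n+1},\qquad
 \Psi(v)=\int_0^\infty e^{v\ell-\ell^2/2}\,\dd\ell .
\end{equation}
The entire function $\Psi$ has positive Taylor coefficients. So $\Psi(v)/v$ is strictly convex for $v>0$ and has a unique minimum, at a point $v_*$. We define
\begin{equation}\label{gc}
 g_c=\max_{v>0}\frac v{\Psi(v)}\approx0.2945,\qquad v_*\approx0.840,\qquad \Psi(v_*)\approx2.85<\pi .
\end{equation}
The probability law with generating function $\Psi(v_*z)/\Psi(v_*)$ has mean one and finite variance, and it charges all nonnegative integers. The right side of the first equation in (\ref{int}) equals $\sqrt\beta\,\Psi(v_*)\,\nu_n(g/g_c)^n$. Here $(n+1)\nu_n$ is the probability that $n+1$ independent variables with this law add up to $n$. By the local limit theorem $\nu_n\sim{\rm const}\cdot n^{-3/2}$. By the Otter--Dwass formula \cite{Dwass}, $\nu_n$ is the probability that a branching process with this offspring law has $n+1$ individuals in total. The process is critical, so $\sum_n\nu_n=1$. We conclude that
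\begin{equation}\label{rhon}
 \sup_E|\rho_n(E)|\le\frac{\sqrt\beta\,\Psi(v_*)}\pi\;\nu_n\Bigl(\frac g{g_c}\Bigr)^n .
\end{equation}
By dominated convergence, the Rosenzweig--Porter ensemble attains this bound at $E=0$ as $N\to\infty$.

Up to a constant per edge, the upper bound does not need Gaussian hopping. Let the off-diagonal entries have arbitrary centered laws with variances $s_{ij}$, and average Eq.~(\ref{walk}) at real $t$. A pair outside the tree gives $|\langle e^Y\rangle|\le1$. A tree edge gives
\[
 |\langle V(e^Y-1)\rangle|\le\langle|VY|\rangle
 =2t^2y_j\bigl\langle|H_{ij}|^2\,|\cos(\theta_j-\theta_i+\arg H_{ij})|\bigr\rangle .
\]
The phase differences along a tree are independent and uniform. Each of these factors therefore averages to $(4/\pi)t^2s_{ij}y_j$, and $|c_n|\le(4/\pi)^n{\cal M}_n$. We have proved:

\begin{theorem}\label{T2}
Consider the ensemble (\ref{model}) and put $g=\beta\sigma^2$.

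(a) For real $t$, the supremum of $|c_n(t)|$ over all $N$ and all admissible variances equals ${\cal M}_n(t)$.

(b) If $g\le g_c$, then for all $N$ and $k\ge1$
\begin{equation}\label{rem}
 \sup_E\Bigl|\rho(E)-\sum_{n<k}\rho_n(E)\Bigr|\le\sqrt\beta\,\Bigl(\frac g{g_c}\Bigr)^k\sum_{n\ge k}\nu_n .
\end{equation}
The last sum is at most one and is $O(k^{-1/2})$.

(c) If $g>g_c$, the convergence is not uniform over the class (\ref{model}). For $s_{ij}=\sigma^2/(N-1)$, the quantity $\lim_{N\to\infty}|\rho_n(0)|$ grows exponentially with $n$.

(d) Let the diagonal remain Gaussian, and let the independent off-diagonal entries have arbitrary centered laws with variances $s_{ij}$. Then (b) holds with $g$ replaced by $4g/\pi$.
\end{theorem}

In particular, for $g\le g_c$ the approximation of Ref.~[\onlinecite{YK2}] has an error of at most $\sqrt\beta\,(g/g_c)^2$ per site at every energy.

Equation (\ref{maj}) also controls long times. Let $\sigma<1$ and $\Gamma=\sqrt{(2/\beta)\ln\sigma^{-2}}$. Then $(n+1)\ln\sigma^{-2}+t^2/[2\beta(n+1)]\ge\Gamma|t|$. Since $\sum_nt^{2n}/n!^2\le e^{2|t|}$, we find
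\begin{equation}\label{exp}
 |c(t)|\le\sigma^{-2}e^{-(\Gamma-2)|t|}.
\end{equation}
If $\Gamma>2$, the DOS is thus analytic for $|{\rm Im}\,E|<\Gamma-2$, with bounds independent of $N$.

{\it Large energies at arbitrary coupling.} We now allow any finite $\sigma$ and use complex times. Put $\kappa=\langle|w_{ij}|\rangle_\theta$, so that $\kappa=4/\pi$ for $\beta=1$ and $\kappa=1$ for $\beta=2$. If ${\rm Re}\,t^2\ge0$, then $|W_T|\le\kappa^n$, and hence
\begin{equation}\label{cplx}
 |c_n(t)|\le\frac{(\kappa\sigma^2|t|^2)^n}{n!\,(n+1)!}\;e^{-\frac{{\rm Re}\,t^2}{2\beta(n+1)}} .
\end{equation}
On the real axis $c_n$ is real and even, so $\pi\rho_n(E)={\rm Re}\int_0^\infty e^{\I|E|t}c_n(t)\,\dd t$. For $E\ne0$, Eq.~(\ref{cplx}) allows us to turn the contour to the ray $\arg t=\pi/4$. This gives
\begin{equation}\label{large}
 |\rho_n(E)|\le\frac{(2n)!\,(\kappa\sigma^2)^n}{\pi\,n!\,(n+1)!}\Bigl(\frac{\sqrt2}{|E|}\Bigr)^{2n+1}
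 \le\frac{\sqrt2}{\pi|E|}\Bigl(\frac{8\kappa\sigma^2}{E^2}\Bigr)^n .
\end{equation}

To find the tail, assume that $2s_{ij}\le1-\delta$ for some $\delta>0$. Put $\zeta=-t^2$ and $c(t)=e^{\zeta/2\beta}F(\zeta)$. Since $1-|y|^2=2\sum_{i<j}y_iy_j$, Eq.~(\ref{main}) becomes
\begin{equation}\label{F}
 F(\zeta)=\sum_n\frac{\zeta^n}{n!}\sum_{T,x}\int_\Delta\dd^ny\,
 \Bigl\langle e^{-\zeta Q}\prod_{j=1}^ns_{x_jx_{p(j)}}w_{jp(j)}y_{p(j)}\Bigr\rangle_\theta,\qquad
 Q=\sum_{i<j}q_{ij}y_iy_j,
\end{equation}
where $q_{ij}=1/\beta-s_{x_ix_j}u_{ij}\in[\delta/2,1]$. Positivity of $Q$ implies
\begin{equation}\label{Fb}
 |F(\zeta)|\le e^{2\sigma\sqrt{\kappa|\zeta|}}\qquad\mbox{for }{\rm Re}\,\zeta\ge0 .
\end{equation}

Now let ${\rm Re}\,\zeta\ge|\zeta|/2>0$. Divide $\Delta$ into the regions $\Delta_k$ where $y_k$ is the largest coordinate. In $\Delta_k$ we integrate over the other $n$ coordinates and call their sum $r=1-y_k$. There $|y|^2\le y_k$, so $Q\ge\delta r/4$ and $|e^{-\zeta Q}|\le e^{-ar}$ with $a=\delta|\zeta|/8$. For $n\ge1$ we make four changes in Eq.~(\ref{F}).

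(i) We discard the regions $\Delta_k$ with $k\ne0$. In them $\sum_T\prod_jy_{p(j)}=y_0\le r$.

(ii) In $\Delta_0$ we keep only the star, $p(j)=0$ for all $j$, and replace its weight $y_0^n$ by one. The discarded weight $y_0-y_0^n$ and the difference $1-y_0^n$ are both at most $nr$.

(iii) We replace $Q$ by $Q_0=\sum_{j\ge1}q_{0j}y_j\ge\delta r/2$. Since $|Q-Q_0|\le r^2$, the exponential changes by at most $|\zeta|r^2e^{-ar}$.

(iv) We extend the integration to all $y_1,\dots,y_n\ge0$. On the added region $1\le2r$.

The integrals of $re^{-ar}$ and $r^2e^{-ar}$ over the positive orthant are $na^{-n-1}$ and $n(n+1)a^{-n-2}$. The total error in the $n$th term is therefore at most $K_\delta n^2a^{-n-1}(\kappa\sigma^2|\zeta|)^n/n!$, where $K_\delta$ depends only on $\delta$. The sum of these errors is $O(1/|\zeta|)$, with a constant that depends only on $\sigma$ and $\delta$. What remains factorizes:
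\[
 \sum_n\frac1{n!}\sum_x\prod_{j=1}^n\Bigl\langle\frac{s_{ox_j}w_{j0}}{q_{0j}}\Bigr\rangle_\theta
 =\prod_{j\ne o}\Bigl\langle\frac1{1-\beta s_{oj}u_{01}}\Bigr\rangle_\theta
 =\prod_{j\ne o}(1-2s_{oj})^{-\beta/2}\equiv\Pi .
\]
Here we used that ${\rm Im}\,w$ is odd in the phases. Thus $F(\zeta)=\Pi+O(1/|\zeta|)$, and $1\le\Pi\le e^{\beta\sigma^2/\delta}$.

It remains to invert the Fourier transform. As $\rho$ is even, let $E>0$. With $\tau=\I t$,
\[
 \rho(E)=\frac1{2\pi\I}\int_{-\I\infty}^{\I\infty}e^{-\tau E+\tau^2/2\beta}F(\tau^2)\,\dd\tau .
\]
At fixed $N$, Eq.~(\ref{cplx}) allows us to deform the contour into the segment $\tau=\beta E+\I v$, $|v|\le\beta E$, continued along the rays $\arg\tau=\pm\pi/4$. By Eq.~(\ref{Fb}) the rays contribute at most $e^{-\beta E^2+O(E)}$. On the segment the exponent equals $-\beta E^2/2-v^2/2\beta$. Its part with $|v|\ge\beta E/2$ therefore contributes at most $e^{-5\beta E^2/8+O(E)}$. For $|v|\le\beta E/2$ we have ${\rm Re}\,\tau^2\ge|\tau|^2/2$, so $F=\Pi+O(E^{-2})$ and the integral is Gaussian. This proves:

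\begin{theorem}\label{T3}
For the ensemble (\ref{model}) with any finite $\sigma$, the virial expansion of $\rho(E)$ converges geometrically, uniformly in $N$ and in the variances, whenever $E^2>8\kappa\sigma^2$. If in addition $2s_{ij}\le1-\delta$ for all $i\ne j$ and some $\delta>0$, then as $|E|\to\infty$
\begin{equation}\label{tail}
 \rho(E)=\sqrt{\frac\beta{2\pi}}\;e^{-\beta E^2/2}
 \Bigl[\,\prod_{j\ne o}(1-2s_{oj})^{-\beta/2}+O(E^{-2})\Bigr].
\end{equation}
The error bound depends only on $\sigma$ and $\delta$.
\end{theorem}

The prefactor $1+\beta\sum_js_{oj}$ of Ref.~[\onlinecite{YK2}] is the first order of this product. The variances cannot be allowed to reach $1/2$: if $\beta=2$ and all $s_{ij}=1/2$, then $\rho(E)e^{E^2}$ is a polynomial of degree $2N-2$.

{\it Power-law banded random matrices.} Two sites at distance $m$ along the ring satisfy $2m/\pi\le d_{ij}\le m$. Hence Theorem \ref{T3} applies to Eq.~(\ref{PL}), uniformly in $N$, for all $\alpha>1/2$ and $b>0$. Theorem \ref{T2}(b) applies for all $\alpha>1/2$ when $b$ is small enough.

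From now on $\alpha=1$. The identity $\sum_{m=1}^{N-1}\sin^{-2}(\pi m/N)=(N^2-1)/3$ shows that we may take $\sigma^2=\pi^2b^2/6$. The bound (\ref{rem}) therefore holds for $b\le0.42$ if $\beta=1$, and for $b\le0.29$ if $\beta=2$. These values are sufficient; we do not claim that they are optimal for this model. For every $b$, dominated convergence gives the tail prefactor
\begin{equation}\label{sinh}
 \lim_{N\to\infty}\Pi=\prod_{m\ge1}\Bigl(1+\frac{b^2}{m^2}\Bigr)^{\beta}
 =\Bigl(\frac{\sinh\pi b}{\pi b}\Bigr)^{\beta}.
\end{equation}

To study the time dependence, let $t>0$ and $n\ge1$. Put $\bar\ell=t/(n+1)$ and $\ell_j=ty_j=\bar\ell+\xi_j$, so that $\sum_{j=0}^n\xi_j=0$. Equation (\ref{main}) reads
\begin{equation}\label{xi}
 e^{\frac{t^2}{2\beta(n+1)}}c_n(t)=\frac{(-1)^n}{n!}\sum_{T,x}\int\dd^n\xi\;e^{-|\xi|^2/2\beta}
 \Bigl\langle e^{-\sum_{i<j}s_{x_ix_j}u_{ij}\ell_i\ell_j}
 \prod_{j=1}^ns_{x_jx_{p(j)}}w_{jp(j)}\ell_{p(j)}\Bigr\rangle_\theta ,
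\end{equation}
where the integral is over $\ell_j\ge0$. For an upper bound we take moduli, keep only the tree edges in the last exponential, and sum over leaves using
\[
 \sum_{j\ne i}s_{ij}e^{-\lambda s_{ij}}\le2\int_0^\infty\min\Bigl(\frac{\pi^2b^2}{8m^2},\frac1\lambda\Bigr)\dd m
 =\pi b\sqrt{\frac2\lambda}.
\]
By Eq.~(\ref{w}) the phases drop out, and each edge contributes at most $2\pi b\sqrt{\ell_{p(j)}/\beta\ell_j}$. We apply Eq.~(\ref{Cayley}) with $z_j=\sqrt{\ell_j}$, symmetrize in the root, and use $\sum_j\sqrt{\ell_j}\le(n+1)\bar\ell^{1/2}$. The modulus of Eq.~(\ref{xi}) is then at most
\begin{equation}\label{conv}
 \frac{(n+1)^{n-1}}{n!}\Bigl(\frac{2\pi b}{\sqrt\beta}\Bigr)^n\int\dd^n\xi\,\prod_{j=0}^nf(\ell_j),\qquad
 f(\ell)=\sqrt{\bar\ell/\ell}\;e^{-(\ell-\bar\ell)^2/2\beta}.
\end{equation}
At least one $\ell_j$ is not smaller than $\bar\ell$, and for it $f(\ell_j)\le1$. So the integral is at most $(n+1)(\int_0^\infty f)^n$. Splitting at $\ell=\bar\ell/2$, we find
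\[
 \int_0^\infty f\,\dd\ell\le2\sqrt{\pi\beta}+\sqrt2\,\bar\ell\,e^{-\bar\ell^2/8\beta}\le5.3\sqrt\beta .
\]
Since $(n+1)^n/n!\le e^n$, the expression (\ref{conv}) does not exceed $(100\,b)^n$.

Next we take $N\to\infty$. By dominated convergence, Eq.~(\ref{xi}) holds in the limit with $x_j\in\mathbb Z$ and $s_{ij}=\frac12b^2/[b^2+(i-j)^2]$. Now let $t\to\infty$ at fixed $b$ and $n$. The region $|\xi|>\bar\ell/2$ is negligible. Indeed, half of the Gaussian exponent gives a factor $e^{-\bar\ell^2/16\beta}$, and the rest is bounded as in Eq.~(\ref{conv}).

In the region $|\xi|\le\bar\ell/2$ we write the sum over $x$ as $(b\bar\ell)^n\int\dd^n\eta$. Here $x_j-x_{p(j)}$ is the number $b\bar\ell\eta_j$ rounded away from zero, and the integrand is set to zero if two sites coincide. Each tree edge, together with its exponential and one factor $b\bar\ell$, is bounded by ${\rm const}\cdot\sqrt u\,\min(\eta_j^{-2},u^{-1})$, where $u=u_{jp(j)}$. The integral of this bound over $\eta_j$ is finite and independent of $u$. By dominated convergence, Eq.~(\ref{xi}) tends to $(-b)^n\gamma_n$ with
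\begin{equation}\label{gamma}
 \gamma_n=\frac{(2\pi\beta)^{n/2}}{n!\sqrt{n+1}}\int\dd^nX\,\sum_T\Bigl\langle
 \prod_{j=1}^n\frac{w_{jp(j)}}{2X_{jp(j)}^2}\;\exp\Bigl(-\sum_{i<j}\frac{u_{ij}}{2X_{ij}^2}\Bigr)\Bigr\rangle_\theta .
\end{equation}
Here $X_0=0$ and $X_{ij}=X_i-X_j$, and we have performed the Gaussian integral over $\xi$.

For $\beta=2$ this integral can be evaluated by a substitution of the type introduced by Nicolai \cite{Nic}. Put $P_i=\sum_{j\ne i}1/X_{ij}$. Then $\sum_iP_i=0$ and $|P|^2=2\sum_{i<j}X_{ij}^{-2}$, because the three-body terms cancel as in the Calogero model \cite{Cal}. By Kirchhoff's matrix-tree theorem,
\[
 \bigl|\det(\partial P_i/\partial X_j)_{i,j=1}^n\bigr|=\sum_T\prod_jX_{jp(j)}^{-2}.
\]
So the measure in Eq.~(\ref{gamma}) becomes $2^{-n}e^{-|P|^2/4}\,\dd^nP$.

All $(n+1)!$ orderings of the points contribute equally. Take $X_0>\dots>X_n$, with gaps $G_k=X_{k-1}-X_k$. The function $\Lambda=\sum_{i<j}\ln X_{ij}$ is strictly concave in the gaps, and
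\[
 \frac{\partial\Lambda}{\partial G_k}=P_0+\dots+P_{k-1}=\sum_{i<k\le j}\frac1{X_{ij}}>0 .
\]
For any positive $\mu_k$, the function $\Lambda-\sum_k\mu_kG_k$ tends to $-\infty$ at the boundary and at infinity. It therefore has exactly one critical point. Hence $X\mapsto P$ is a bijection onto the cone where the $n$ partial sums of $P$ are positive. The $n+1$ cyclic shifts of this cone tile the hyperplane $\sum_iP_i=0$ up to a null set: one starts the sequence just after its smallest partial sum. Thus the cone carries the fraction $1/(n+1)$ of the Gaussian integral $(4\pi)^{n/2}/\sqrt{n+1}$. Collecting the factors, we obtain $\gamma_n=(2\pi)^n/(n+1)$.

Finally we determine which term dominates at small $b$. Let $t=\chi\sqrt{2\beta\ln b^{-2}}$ with $\chi>0$ fixed, and put $h(k)=k+\chi^2/(k+1)$. If $n(n+1)<\chi^2<(n+1)(n+2)$, then $h$ has a strict minimum over the nonnegative integers at $k=n$. By Eq.~(\ref{maj}),
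\[
 |c_k(t)|\le b^{2h(k)}\,(\pi^2t^2/6)^k/k!^2 ,
\]
and the coefficients of $b^{2h(k)}$ add up to at most $e^{3t}=b^{-o(1)}$.

For a lower bound on $|c_n|$, note that $W_T$ is real and equals $1+O(b^2t^2)$ uniformly in $x$ and $y$. For small $b$, all contributions to $c_n$ therefore have the sign $(-1)^n$. In Eq.~(\ref{xi}) we keep one chain of neighbouring sites, for which $s_{ij}\ge b^2/4$, and the region $|\xi|\le1$. This gives $|c_n(t)|\ge{\rm const}\cdot b^{2h(n)}$. The sum of all other terms is smaller by a positive power of $b$. We have proved:

\begin{theorem}\label{T4}
Consider the ensemble (\ref{model}) with the variances (\ref{PL}) and $\alpha=1$.

(a) For all $N$, $n$, $b$ and real $t$, $\ |c_n(t)|\le(100\,b)^n\,e^{-t^2/[2\beta(n+1)]}$.

(b) For every $b>0$ and $n\ge1$,
\begin{equation}\label{long}
 \lim_{t\to\infty}\ \lim_{N\to\infty}e^{\frac{t^2}{2\beta(n+1)}}\,c_n(t)=(-b)^n\gamma_n ,
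\end{equation}
where $\gamma_n$ is the convergent integral (\ref{gamma}). For $\beta=2$ it equals $(2\pi)^n/(n+1)$.

(c) Fix $n\ge0$ and $\chi>0$ with $n(n+1)<\chi^2<(n+1)(n+2)$, and let $t=\chi\sqrt{2\beta\ln b^{-2}}$. As $b\to0$, uniformly in $N>n$,
\[
 c(t)=c_n(t)\,[1+o(1)]=(-1)^n\,b^{\,2n+2\chi^2/(n+1)+o(1)} .
\]
\end{theorem}

For $n=1$, Eq.~(\ref{gamma}) gives $\gamma_1=\pi\sqrt{\beta/2}\,\langle\sqrt{u_{01}}\rangle_\theta$. This is $2$ for $\beta=1$ and $\pi$ for $\beta=2$, in agreement with Ref.~[\onlinecite{YK2}]. We do not evaluate the higher orthogonal coefficients in closed form.

Part (c) shows that the higher terms, although uniformly small, are not small {\it relative} to $c_0$ at long times. Each of them dominates in its own time window, and $c(t)$ changes sign between consecutive windows. At $\chi=n+1$ the bound (\ref{exp}) is attained up to a factor $b^{o(1)}$.

{\it The Moshe--Neuberger--Shapiro model.} We use the large $N$ density of the ensemble (\ref{MNSdef}) given in Eq.~(6) of Ref.~[\onlinecite{MNS}]. In our normalization it reads
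\begin{equation}\label{MNS}
 \rho_{\rm MNS}(E)=\frac1{2\pi^2b}\int_{-\infty}^\infty\frac{\dd k}{1+z^{-1}e^{E^2+k^2}},\qquad z=e^{2\pi b}-1 .
\end{equation}
For $z<1$ its Fourier transform is
\[
 c_{\rm MNS}(t)=\frac1{2\pi b}\sum_{n\ge0}\frac{(-1)^nz^{n+1}}{n+1}\;e^{-\frac{t^2}{4(n+1)}} .
\]

Let us compare the two unitary models. To leading order in $b$, the $n$th coefficient of the last series is $(-2\pi b)^n/(n+1)$, which is exactly the limit (\ref{long}). The long time agreement found in Ref.~[\onlinecite{YK2}] for two levels thus holds term by term for any number of levels.

The full densities are nevertheless different. The function (\ref{MNS}) is proportional to ${\rm Li}_{1/2}(-ze^{-E^2})$ and is singular at $E^2=\ln z\pm\I\pi$. As $b\to0$, these points lie at a distance $[1+o(1)]\sqrt{\ln(1/b)}$ from the real axis. By Eq.~(\ref{exp}), the DOS of PLBRM is analytic, with bounds independent of $N$, in a strip that is asymptotically wider by a factor $\sqrt2$. The tails differ as well. Equations (\ref{tail}), (\ref{sinh}) and (\ref{MNS}) give
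\[
 \lim_{N,\,|E|\to\infty}\frac{\rho_{\rm PLBRM}(E)}{\rho_{\rm MNS}(E)}=\frac{1-e^{-2\pi b}}{2\pi b}<1 .
\]
The difference between the two densities, found in Ref.~[\onlinecite{YK2}] for $b\ll1$, therefore persists at every bandwidth.

\end{document}
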